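# How far apart must doublelines be to display white noise in half the time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed doubleline addressing drives two rows of a passive matrix OLED display at once, which saves at most half of the addressing time. In experiments, the gain saturates as the permitted distance $b$ between the two rows grows. We locate this saturation for white noise, i.e. for $n\times m$ images with independent pixels that are uniform in $[0,1]$. We work in the linear programming model, with $n$ bounded by a polynomial in $m$, and all statements hold with high probability. The time is halved exactly if $b\ge C(m/\log m)^{3/4}$ and $n\ge Cm/\log m$, and both conditions are necessary up to the constant. If $b$ or $n$ lies below its threshold by a fixed power of $m$, the reduction factor exceeds $1/2$ by $\Theta(\min\{1,(\log m/b)^{2/3}+(\log m/n)^{1/2}\})$. In this range, the optimal order is attained by a row timing that does not depend on the image.

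## 1 Introduction

A passive matrix display has one switch for each of its $n$ rows and $m$ columns. A pixel shines while both of its switches are closed. If the rows are driven one after another, each row needs as much time as its brightest pixel. A shorter frame permits a lower current, which is good for the diodes. For this reason, *Distributed Doubleline Addressing* (DDA) [1] closes two row switches at a time. The *bandwidth* $b$ is the largest permitted distance between these two rows.

One might expect that this helps only if the image has similar rows. However, take four rows and give each of the six pairs a time slot of length $1/3$. A column can use any of the slots. For instance,

$$
\begin{pmatrix}1\\2/3\\2/3\\1/3\end{pmatrix}
=\frac13\begin{pmatrix}1\\1\\0\\0\end{pmatrix}
+\frac13\begin{pmatrix}1\\0\\1\\0\end{pmatrix}
+\frac13\begin{pmatrix}1\\0\\0\\1\end{pmatrix}
+\frac13\begin{pmatrix}0\\1\\1\\0\end{pmatrix}.
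$$

By symmetry, the image that consists of all permutations of this column takes time 2 instead of 4, although no two of its rows are equal. So we ask what DDA gains on an image without any structure, and at which bandwidth this gain stops growing.

White noise is a borderline case for this question. Give every pair of rows time $1/n$. The feasibility condition for the $xn$ brightest and the $yn$ darkest pixels of a column then tends to $xy\le x^2/2+y^2/2$. This always holds, but it is tight whenever $x=y$. Hence the fluctuations decide the answer.

### Previous Work

Eisenbrand et al. [2, 3] studied the addressing of consecutive rows. Karrenbauer [1] introduced DDA, described its feasible timings by linear inequalities, and proved hardness of approximation for integral timings. He also observed a saturation on test images for $b\le4$. We are not aware of any analysis of this effect, or of DDA on random images.

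For equal time slots on all pairs, his inequalities are those of Erdős and Gallai [4]. For single random degree sequences, these were studied by Arratia and Liggett [5] and, through integrated random walks, by Balister et al. [6]. There the host graph is complete and fixed. We optimize capacities on a band for many sequences at once. Banded networks under random demand also appear in process flexibility [7], where the objective is the expected served demand.

Two of our ideas come from other areas. The exponent $2/3$ results from balancing stiffness against a random field, in the manner of Imry and Ma [8]. Our exact timing is a Riesz product version of the rule by which Hopfield [9] stores many sign patterns in one symmetric matrix. As in [10], we analyze it by separating one pattern from the noise of the others.

### Contributions of this paper

Let $\kappa_b\in[1/2,1]$ be the optimal time with bandwidth $b$, divided by the row-by-row time. For white noise with $n\le m^{O(1)}$, we prove that the following holds with high probability.

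- If $b=o(\log m)$, then $\kappa_b=1-o(1)$. In particular, consecutive doublelines gain asymptotically nothing.
- If $b\le m^{3/4-\eta}$ or $n\le m^{1-\eta}$ for a fixed $\eta>0$, then $\kappa_b-1/2$ has order $\min\{1,(\log m/b)^{2/3}+(\log m/n)^{1/2}\}$. One fixed timing attains this order (Theorems 1 and 2).
- We have $\kappa_b=1/2$ exactly once $b$ and $n$ exceed large multiples of $(m/\log m)^{3/4}$ and $m/\log m$, respectively. This fails if either lies below a small multiple (Theorem 3).

Thus, on a display of fixed aspect ratio, saturation occurs at bandwidth $\Theta((m/\log m)^{3/4})$. The results are asymptotic, and they concern real-valued timings and grey levels.

## 2 The Model and its Cuts

Let $R=(r_{ij})\in[0,1]^{n\times m}$ and $1\le b\le n$. A *timing* consists of numbers $u_{ik}=u_{ki}\ge0$ that vanish for $|i-k|>b$. The entries $u_{ii}$ are the singlelines. Its total time is $u(E)=\sum_{i\le k}u_{ik}$, and its degrees are $d_i=\sum_ku_{ik}$. It *displays* a column $r$ if there are $f_{ik}=f_{ki}\in[0,u_{ik}]$ with $\sum_kf_{ik}=r_i$ for all $i$. Let $\mathrm{OPT}_b$ be the least total time of a timing that displays all columns. This is the linear program of [1]. With $\bar r_i=\max_jr_{ij}$, we set $\kappa_b=\mathrm{OPT}_b/\sum_i\bar r_i$.

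We write $r(X)=\sum_{i\in X}r_i$ and $u(X,Y)=\sum_{i\in X,k\in Y}u_{ik}$, and likewise for other vectors and matrices. A *cut* is a pair $(X,Y)$ of disjoint sets of rows. The next lemma restates [1, Theorem 1].

**Lemma 1.** *A timing displays $r$ if and only if every cut satisfies*

$$u(X,Y)\le\sum_{i\in X}(d_i-r_i)+r(Y).\tag{1}$$

*Proof.* The displayable columns form a zonotope. It contains $r$ if and only if $\langle\varphi,r\rangle\le\sum_{i<k}u_{ik}(\varphi_i+\varphi_k)_++\sum_iu_{ii}(\varphi_i)_+$ for all $\varphi\in\mathbb R^n$. For $\varphi=\mathbf 1_X-\mathbf 1_Y$ this is (1). For general $\varphi$, both sides are integrals over $\theta>0$ of their values at $\mathbf 1_{\{\varphi>\theta\}}-\mathbf 1_{\{\varphi<-\theta\}}$. □

Every feasible timing has $d_i\ge\bar r_i$, and

$$u(E)-\frac12\sum_i\bar r_i=\frac12\sum_i(d_i-\bar r_i+u_{ii}).\tag{2}$$

So $\kappa_b\ge1/2$, with equality if and only if some feasible timing has degrees $\bar r_i$ and no singlelines.

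### White Noise

From now on, the pixels are independent and uniform in $[0,1]$. We fix $K\ge1$, assume $n\le m^K$, let $m$ be large, and put $\lambda=\ln m$. *With high probability* (w.h.p.) means with probability $1-O(m^{-K})$. The positive constants $c,C$ may depend on $K$ and change from line to line.

A pixel has the *sign* $\sigma_{ij}=\operatorname{sgn}(2r_{ij}-1)$ and the *margin* $\tau_{ij}=1-|2r_{ij}-1|$. All signs and margins are independent, and the margins are uniform in $[0,1]$. We drop the index $j$ when the column is fixed. The following facts hold w.h.p.

- **(F1)** $\bar r_i\ge1-C\lambda/m$ for all $i$.
- **(F2)** For every column, every interval $I$ of rows, and every subinterval of $[0,1]$ of length $v$, the number of $i\in I$ with margin in this subinterval is $v|I|\pm C(\sqrt{v|I|\lambda}+\lambda)$. For the rows of a given sign, the same holds with $v/2$ in place of $v$.

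The second fact is Bernstein's inequality, with a union bound over endpoints in $\frac1n\mathbb Z$.

## 3 A Timing that Ignores the Image

Given an integer $s\le b/4$, split the rows into consecutive blocks $B_t$ of sizes $s_t\in[s,2s)$. Let $\nu_t\le2$ be the number of neighbours of $B_t$, and let $\beta_t=1-\nu_ts/(4s_t)\in[1/2,1]$. Define

$$U_{ik}=\frac{\beta_t}{s_t}\quad(i,k\in B_t),\qquad U_{ik}=U_{ki}=\frac{s}{4s_ts_{t+1}}\quad(i\in B_t,\ k\in B_{t+1}),$$

and $U_{ik}=0$ otherwise. This timing has bandwidth at most $b$, degrees 1, and entries at most $1/s$.

Fix a column and a cut. Put $Z=X\cup Y$, write $X_t,Y_t,Z_t$ for the intersections with $B_t$, and let $z_t=|Z_t|/s_t$. A row is *misplaced* if it lies in $X$ and has negative sign, or lies in $Y$ and has positive sign. Let $\mathcal M$ be the set of misplaced rows. We compare the cut with the sets

$$P_t^\pm=\{i\in B_t:\tau_i\le z_t,\ \sigma_i=\pm1\}.$$

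With $D_t=(X_t\triangle P_t^+)\cup(Y_t\triangle P_t^-)$, its deviation from them is measured by

$$\mathrm{Dev}=\sum_t\sum_{i\in D_t}|\tau_i-z_t|+\sum_{i\in\mathcal M}(1-\tau_i)\ge0.$$

Finally, let $S_I(v)=|\{i\in I:\tau_i\le v\}|-v|I|$.

**Lemma 2.** *Let $\mu,H\ge0$ be functions on $[0,1]$, with $H$ nondecreasing. Suppose that $S_I(v)\le\mu(v)|I|+H(v)$ for all $v$ and all unions $I$ of consecutive blocks. Then*

$$2\Big[\sum_{i\in X}(1-r_i)+r(Y)-U(X,Y)\Big]\ge\mathrm{Dev}-\sum_{t:z_t>0}\Big(s_t\int_0^{z_t}\mu+\frac{s_t}{n}z_tH(z_t)+\frac{4H(z_t)^2}{s}\Big).$$

*Proof.* Let $x_t=|X_t|/s_t$, $y_t=|Y_t|/s_t$, $w_t=x_t-y_t$ and $\Delta_t=z_{t+1}-z_t$. Since $\sum(w_{t+1}-w_t)^2\le4\sum w_t^2$, we have

$$
\begin{aligned}
U(X,Y)&=\sum s_tx_ty_t-\frac s4\sum(x_{t+1}-x_t)(y_{t+1}-y_t)\\
&=\frac14\sum s_t(z_t^2-w_t^2)-\frac s{16}\sum\big(\Delta_t^2-(w_{t+1}-w_t)^2\big)\le\frac14\sum s_tz_t^2-\frac s{16}\sum\Delta_t^2 .
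\end{aligned}
$$

Next, $2\sum_X(1-r_i)+2r(Y)=\tau(Z)+2\sum_{\mathcal M}(1-\tau_i)$. With $P_t=P_t^+\cup P_t^-$,

$$\tau(Z_t)=s_tz_t^2-\sum_{i\in P_t}(z_t-\tau_i)+\sum_{i\in Z_t\triangle P_t}|\tau_i-z_t|.$$

The first sum equals $s_tz_t^2/2+\int_0^{z_t}S_{B_t}$. Every other row of $D_t$, outside $Z_t\triangle P_t$, is misplaced and satisfies $1-\tau_i\ge|\tau_i-z_t|$. Hence the left-hand side in the lemma is at least

$$\mathrm{Dev}+\frac s8\sum\Delta_t^2-\int_0^1\sum_{t:z_t>v}S_{B_t}(v)\,dv .$$

Apply the hypothesis to each maximal run of blocks with $z_t>v$. For $v<z_*=\min z_t$ there is one run. Otherwise, the number of runs is at most the number of $t$ for which $v$ lies between $z_t$ and $z_{t+1}$. So the integral is at most

$$\sum s_t\int_0^{z_t}\mu+z_*H(z_*)+\sum|\Delta_t|\,H(\max\{z_t,z_{t+1}\}).$$

It remains to use $z_*H(z_*)\le\sum(s_t/n)z_tH(z_t)$ and $|\Delta_t|H\le s\Delta_t^2/8+2H^2/s$. □

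We set

$$\varepsilon=(\lambda/b)^{2/3}+(\lambda/n)^{1/2}.$$

**Theorem 1.** *There is a timing of bandwidth at most $b$ and total time at most $(1/2+C\varepsilon)n$ that depends only on $n,m,b,K$ and displays white noise w.h.p. This remains true if an adversary chooses the signs after seeing the margins.*

*Proof.* If $b<8\lambda$, use singlelines of length 1. Otherwise, take $s=\lfloor b/4\rfloor\ge\lambda$, so that $\lambda/s\le C\varepsilon$. By (F2), Lemma 2 applies with $\mu=C\varepsilon$ and $H(v)=C\lambda v/\varepsilon$. Its last sum is at most

$$C\sum s_tz_t\Big(\varepsilon+\frac{\lambda}{\varepsilon n}+\frac{\lambda^2}{\varepsilon^2s^2}\Big)\le C\varepsilon(|X|+|Y|).$$

We claim that $U(X,Y)-\sum_X(1-r_i)-r(Y)\le C\varepsilon|X|$. Deleting from $Y$ all $k$ with $r_k\ge U(k,X)$ does not decrease the left-hand side. Let $n_t=|X_{t-1}|+|X_t|+|X_{t+1}|$. The remaining rows of $Y_t$ have margin less than $2n_t/s$, so $|Y_t|\le C(n_t+\lambda)$ by (F2).

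Now delete $Y_t$ whenever $n_t\le\lambda$. This lowers $U(X,Y)$ by at most $\sum n_t\,C\lambda/s\le C\varepsilon|X|$. Afterwards $|Y|\le C|X|$, and the claim follows.

By Lemma 1, $U$ becomes feasible when we add singlelines of length $C\varepsilon$. The total time is at most $(1/2+C\varepsilon)n$. Only the margins entered the argument. □

## 4 Lower Bounds

The following bounds hold for all timings, including those chosen with knowledge of the image. We begin with narrow bands.

**Lemma 3.** *For every $\delta\in(0,1/2)$ there is $c>0$ such that $b\le c\lambda$ implies $\kappa_b\ge1-3\delta$ w.h.p.*

*Proof.* Split the rows into intervals $I$ with $b/\delta\le|I|\le3b/\delta$, or take a single interval if $n<b/\delta$. Let $I^\circ$ consist of the rows of $I$ that have no row outside $I$ within distance $b$. Then $|I^\circ|\ge(1-2\delta)|I|$.

For small $c$, we have $\delta^{2|I|}\ge m^{-1/2}$. So w.h.p., for every $I$ and every $X\subseteq I^\circ$, some column is at least $1-\delta^2$ on $X$ and at most $\delta^2$ on $Y=I\setminus X$. Then (1) gives

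$$\sum_{i\in X}u_{ii}+2\sum_{i<k\text{ in }X}u_{ik}\ge|X|-\delta^2|I|.$$

Average over a random $X$ that contains each row of $I^\circ$ independently with probability $\delta$. As $2\delta^2\le\delta$, the time spent inside $I$ is at least $(1-3\delta)|I|$. □

For wider bands, we average (1) over columns that are unusually close to black and white in some interval. By Stirling's formula, there is an absolute constant $a$ with

$$\Pr\big[\mathrm{Bin}(N,1/2)\ge N/2+\sqrt{AN}\,\big]\ge e^{-aA}\qquad(1\le A\le N/64).$$

**Lemma 4.** *If $1\le A\le b/64$ and $e^{aA}\le\sqrt m$, then w.h.p.*

$$\kappa_b-\frac12\ge c\big((A/b)^{2/3}+(A/n)^{1/2}\big)-Ce^{aA}\sqrt{\lambda/m}.$$

*Proof.* Let $N=\min\{n,\lceil25b^{4/3}A^{-1/3}\rceil\}\ge b$. Split the rows into intervals with sizes in $[N,2N)$. For one such interval $I$, put $v_i=(1-\operatorname{dist}(i,I)/N)_+$. The support $I^+$ of $v$ has at most $4N$ rows, and every row lies in at most three such supports. For column $j$, let $X_j$ and $Y_j$ consist of the rows with $\tau_{ij}\le v_i$ and positive or negative sign, respectively.

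Let $J$ be the set of columns in which at least $|I|/2+\sqrt{A|I|}$ rows of $I$ have margin below $1/2$. W.h.p., $|J|\ge e^{-aA}m/2$. Condition on the indicators of $\tau_{ij}<1/2$ for $i\in I$. Since $v=1$ on $I$, this does not change the law of the cuts $(X_j,Y_j)$. For $j\in J$, however, it lowers the mean of $\sum_{i\in I}\tau_{ij}$ by at least $\sqrt{AN}/2$.

Put $\theta=Ce^{aA}\sqrt{\lambda/m}$. By Hoeffding's inequality, the averages over $j\in J$ satisfy w.h.p.

$$\operatorname{avg}\mathbf 1[i\in X_j,k\in Y_j]\ge\frac{v_iv_k}4-\theta\quad(i\ne k),\qquad
\operatorname{avg}\frac12\sum_{i\in X_j\cup Y_j}\tau_{ij}\le\frac14\sum_iv_i^2-\frac{\sqrt{AN}}4+\theta N.$$

These events do not involve a timing. Now let $u$ be optimal, so that $\sum d_i\le2n$. For column $j$, the right-hand side of (1) is at most $\sum_{I^+}(d_i-\bar r_i)+\frac12\sum_{X_j\cup Y_j}\tau_{ij}$. Moreover,

$$\sum_{i\ne k}u_{ik}v_iv_k=\sum_i(d_i-u_{ii})v_i^2-\sum_{i<k}u_{ik}(v_i-v_k)^2.$$

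The last sum is at most $\chi\,d(I^+)$, where $\chi=(b/N)^2$ if $N<n$ and $\chi=0$ if $N=n$. Averaging (1) over $J$ and using $d_i\ge1-\theta$, which follows from (F1), we obtain

$$\sum_{i\in I^+}(d_i-\bar r_i+u_{ii})\ge\frac{\sqrt{AN}}4-2\theta N-(\theta+\chi)\,d(I^+).$$

Summing over all intervals gives

$$3\sum_i(d_i-\bar r_i+u_{ii})\ge n\Big(\frac18\sqrt{A/N}-8\theta-6\chi\Big).$$

By the choice of $N$, we have $6\chi\le\frac1{16}\sqrt{A/N}$ and $\sqrt{A/N}\ge c((A/b)^{2/3}+(A/n)^{1/2})$. Now apply (2). □

**Theorem 2.** *Fix $\eta>0$, and suppose that $b\le m^{3/4-\eta}$ or $n\le m^{1-\eta}$. Then w.h.p. $\kappa_b-1/2=\Theta(\min\{1,\varepsilon\})$, with constants depending only on $\eta$ and $K$.*

*Proof.* In this range, $\varepsilon\ge m^{-1/2+\eta/2}$. The upper bound follows from Theorem 1, (F1) and $\kappa_b\le1$. For $b\le c\lambda$, the lower bound is Lemma 3 with $\delta=1/10$. Otherwise, apply Lemma 4 with $A=c'\lambda$, where $c'$ is so small that $A\le b/64$ and $e^{aA}\le m^{\eta/4}$. □

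## 5 Reaching Saturation

The error term in Lemma 4 reflects a real effect. A timing that depends on the image can exploit accidental correlations between rows, and these eventually outweigh the fluctuations.

**Theorem 3.** *For white noise with $n\le m^K$, there are constants $c,C>0$ such that the following holds.*

1. *If $b\ge C(m/\lambda)^{3/4}$ and $n\ge Cm/\lambda$, then w.h.p. $\kappa_b=1/2$.*
2. *If $b\le c(m/\lambda)^{3/4}$ or $n\le cm/\lambda$, then w.h.p. $\kappa_b>1/2$.*

*In particular, for $n\ge Cm/\lambda$, the least $b$ with $\mathrm{OPT}_b=\mathrm{OPT}_n$ is w.h.p. $\Theta((m/\log m)^{3/4})$.*

Part 2 is Lemma 4 with $A=1$, or Lemma 3 if $b<64$. The rest of this section proves Part 1.

Let $n_0=\lceil C_0m/\lambda\rceil$, with $C_0$ to be chosen. We cut the display into strips of at least $n_0$ and fewer than $2n_0$ rows, and treat each strip separately. Replacing $K$ by $2K$ pays for the union bound over the strips. Hence we may assume $n_0\le n<2n_0$. We use the blocks of Section 3 with $s=\lceil n^{3/4}\rceil=m^{3/4-o(1)}$. The assumption on $b$ ensures $4s\le b$.

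Let $\Lambda=m^{\eta_0}$. We write $\tilde O(x)$ for a quantity of absolute value at most $\Lambda^{O(1)}x$, where the exponent is an absolute constant independent of $\eta_0$. We fix $\eta_0>0$ so small that these factors are negligible against all fixed powers of $m$ that occur below.

We use Burkholder's inequality [11] in the following form. For $p\ge2$ and martingale differences $V_k$,

$$\Big\|\sum V_k\Big\|_p\le C_p\Big(\sum\|V_k\|_p^2\Big)^{1/2}.\tag{3}$$

### 5.1 What a Column Needs

A worst-case bound on the fluctuations would lose a logarithm. We therefore measure them for each column separately.

**Lemma 5.** *There are i.i.d. variables $\Gamma_j\ge1$, each determined by the margins of its column, with $\|\Gamma_j\|_p\le C_p$ for all $p$, such that w.h.p. all columns $j$ and all cuts satisfy*

$$\sum_{i\in X}(1-r_i)+r(Y)-U(X,Y)\ge\frac12\mathrm{Dev}-\frac{5\Gamma_js}{\sqrt n}\sum_tz_t^{6/5}.$$

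*Proof.* For $v\ge1/s$, let

$$G(v)=\max_I\frac{|S_I(v)|}{\sqrt{vn}\,(|I|/n)^{1/3}},$$

where $I$ ranges over the intervals of at least $s$ rows. For $\ell=s,2s,4s,\dots$, there are $O(n/\ell)$ intervals of length at most $4\ell$ such that every $I$ with $\ell\le|I|<2\ell$ lies in one of them. Within one of them, $\max|S_I(v)|$ has $p$-norm at most $C_p\sqrt{v\ell}$. This follows from the inequalities of Doob and Rosenthal [11], as $v\ell\ge1$. So for $p\ge7$,

$$\mathbb E\,G(v)^p\le C_p\sum_\ell(n/\ell)(\ell/n)^{p/6}\le C_p .$$

By Jensen's inequality, $\Gamma=1+(\int_{1/s}^1G^{60})^{1/20}$ has bounded moments.

The weighted AM–GM inequality with weights $1/3$ and $2/3$ gives

$$S_I(v)\le G(v)^3v^{1/4}\,|I|/\sqrt n+\sqrt n\,v^{5/8}.$$

For $v<1/s$, (F2) gives $S_I(v)\le C\lambda|I|/s$. We apply Lemma 2 with the resulting $\mu$ and with $H(v)=\sqrt n\,v^{5/8}$.

Let $z=z_t\ge1/(2s)$. By Hölder's inequality,

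$$s_t\int_0^z\mu\le2\Gamma sz^{6/5}/\sqrt n+C\lambda/s,$$

and the last term is at most $sz^{6/5}/\sqrt n$. Since $s^2\ge n^{3/2}$, the other two terms in Lemma 2 sum to at most $6sz^{6/5}/\sqrt n$. □

### 5.2 Rewarding Rows that Agree

Put $\omega=m^{-3/5}$ and $\gamma_j=1000\,\Gamma_j/\sqrt n$. For rows $i\ne k$, let $M=\max\{\tau_{ij},\tau_{kj}\}$ and

$$h^j_{ik}=\begin{cases}1&\text{if }M\le\omega,\\ \gamma_jM^{-4/5}&\text{otherwise,}\end{cases}
\qquad W_{ik}=\prod_{j=1}^m\big(1+\sigma_{ij}\sigma_{kj}h^j_{ik}\big).$$

We will multiply $U_{ik}$ by $W_{ik}$. This favours pairs whose signs agree. It also forbids a pair if in some column one row is almost black and the other almost white.

By Markov's inequality and (3), w.h.p. $\max_j\Gamma_j\le\Lambda$ and $\sum_j\Gamma_j^{18}=O(m)$. Then $\gamma_j=\tilde O(m^{-1/2})\le\omega^{4/5}$. So $h^j_{ik}$ is nonincreasing in $M$ and at most $g(M)$, where $g(\tau)=\min\{1,(\omega/\tau)^{4/5}\}$. In particular, $W\ge0$.

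We claim that w.h.p. all pairs satisfy

$$\sum_j(h^j_{ik})^2\le C+O(m/n).\tag{4}$$

Indeed, w.h.p. at most $C$ columns have $M\le m^{-0.55}$. For the others, use $\Gamma_j^2M^{-8/5}\le\Gamma_j^{18}+M^{-9/5}$. The variables $M^{-9/5}\mathbf 1[M>m^{-0.55}]$ are independent, have mean at most 10, and are at most $m^{0.99}$. By Bernstein's inequality, their sum is w.h.p. at most $20m$. This proves (4).

A *level set* of column $j$ is a set $\{i\in B_t:\tau_{ij}\le v\}$, which we call *unsigned*, or its positive or negative part. We call $v$ its threshold. Whole blocks are level sets.

We have $\int g\le5\omega^{4/5}$ and $\int g^2\le3\omega$. So Bernstein's inequality gives w.h.p.

$$\sum_{k\in B}g(\tau_{kj})=\tilde O(m^{0.27}),\qquad\sum_{k\in B}g(\tau_{kj})^2=\tilde O(m^{3/20}),\qquad\sum_{k\in P}g(\tau_{kl})^2=\tilde O(1+\omega|P|)\tag{5}$$

for all blocks $B$, all columns $l\ne j$, and all unsigned level sets $P$ of column $j$.

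We condition on margins with these properties, so that only the signs remain random. Let $W^j_{ik}$ be the product $W_{ik}$ without its $j$-th factor. Put $\xi^j_{ik}=W^j_{ik}-1$ and $\xi^j_{ii}=0$.

**Lemma 6.** *If $C_0$ is large enough, the following holds w.h.p. for all columns $j$, rows $i\ne i'$, blocks $B$, and level sets $P,P'$ of column $j$. We write $\xi=\xi^j$.*

- (a) $W_{ii'},W^j_{ii'}\le\Lambda^2$.
- (b) $\xi(i,P)=\tilde O(\sqrt{|P|})$.
- (c) $\xi(P,P')=\tilde O(\sqrt{|P||P'|})$.
- (d) $\sum_{k\in P}\xi_{ik}\xi_{i'k}=\tilde O(\sqrt{|P|+\omega|P|^2})$ *if $P$ is unsigned.*
- (e) $\sum_{k\in B\setminus\{i\}}\sigma_{kj}h^j_{ik}W^j_{ik}=\tilde O(m^{3/40})$.

*Proof.* There are fewer than $m^6$ quantities to control. By Markov's inequality, it suffices to bound their $p$-norms for $p=(K+6)/\eta_0$, at the price of a factor $\Lambda$.

For independent uniform signs and $a_l\in[0,1]$, the product $\prod(1\pm a_l)$ has $2p$-norm at most $\exp(p\sum a_l^2)$. By (4), we can choose $C_0$ so that this is at most $\Lambda$ whenever $a_l\le h^l_{ii'}$ for all $l$. This proves (a).

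For (b)–(d), we also condition on the signs of column $j$. This fixes the level sets and does not affect $\xi$. Given the signs of row $i$, the $\xi_{ik}$ are independent and centred, so (b) follows from (3).

For (c), write the sum as $\sum_k\sum_{i<k}c_{ik}\xi_{ik}$, where $\sum c_{ik}^2\le2|P||P'|$. The inner sums are martingale differences when the rows are revealed in order. Apply (3) to the outer sum and then, given row $k$, to each inner sum.

In (d), the terms with $k\in\{i,i'\}$ vanish. Given the rows $i$ and $i'$, the other terms are independent. After centring, they contribute $\tilde O(\sqrt{|P|})$ by (3). Their conditional means are

$$\prod_{l\ne j}(1+\sigma_{il}\sigma_{i'l}a_{lk})-1,\qquad a_{lk}=h^l_{ik}h^l_{i'k}\le h^l_{ii'}\,g(\tau_{kl}).$$

The inequality holds because the smaller factor is at most $h^l_{ii'}$, by monotonicity. Revealing the columns in order and using (3), such a mean has $p$-norm $\tilde O((\sum_la_{lk}^2)^{1/2})$. By Cauchy–Schwarz, (4) and (5), these norms sum to $\tilde O(\sqrt{|P|(1+\omega|P|)})$.

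Finally, (e) follows from (3) and (5) when we reveal the signs of column $j$ last. □

### 5.3 Correcting the Degrees

We look for a timing without singlelines of the form

$$u_{ik}=\begin{cases}U_{ik}W_{ik}(1+\alpha_i+\alpha_k)&\text{if }i\ne k\text{ lie in the same block,}\\U_{ik}W_{ik}&\text{if they lie in different blocks.}\end{cases}$$

**Lemma 7.** *There is $\alpha$ such that $d_i=\bar r_i$ and $\alpha_i=\tilde O(s^{-1/2})$ for all $i$, and $\alpha(P)=\tilde O(m^{3/40})$ for every level set $P$ of every column.*

*Proof.* Let $\zeta_{ik}=W_{ik}-1$ and $\zeta_{ii}=0$. For every $j$ and $i\ne k$,

$$\zeta_{ik}=\xi^j_{ik}+\sigma_{ij}\sigma_{kj}h^j_{ik}W^j_{ik}.$$

By (a) and (5), the second summand has absolute row sums $\tilde O(m^{0.27})$ over any block. So (b) gives $\zeta(i,P)=\tilde O(\sqrt s)$. Moreover, (c) and (e) give $\zeta(P,B')=\tilde O(sm^{3/40})$ for every block $B'$. Together with (F1), the degree errors

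$$e_i=\bar r_i-\sum_{k\ne i}U_{ik}W_{ik}=(\bar r_i-1+U_{ii})-\sum_kU_{ik}\zeta_{ik}$$

therefore satisfy $e_i=\tilde O(s^{-1/2})$ and $e(P)=\tilde O(m^{3/40})$.

Restrict all vectors and matrices to a block $B=B_t$. The equations $d_i=\bar r_i$ read

$$\Big(\mathrm{Id}+\frac{\mathbf 1\mathbf 1^T}{s_t}+\Xi\Big)\alpha=\frac e{\beta_t},\qquad\Xi=\frac{\operatorname{diag}(\zeta\mathbf 1)+\zeta-2\,\mathrm{Id}}{s_t}.\tag{6}$$

By (a) and (d), the square of $\xi^j$ has absolute row sums $\tilde O(s^2\sqrt\omega)$. Hence $\xi^j$ has spectral norm $o(s)$, and the symmetric matrix $\Xi$ has spectral norm $o(1)$. So (6) has a solution with $\|\alpha\|_2\le4\|e\|_2=\tilde O(1)$. The rows of $\mathbf 1\mathbf 1^T/s_t+\Xi$ have Euclidean norm $\tilde O(s^{-1/2})$. Thus (6) yields $\alpha_i=\tilde O(s^{-1/2})$.

The entries of $\Xi\mathbf 1_P$ are $\tilde O(s^{-1/2})$, so $\mathbf 1_P^T\Xi\alpha=\tilde O(1)$. Summing (6) over $P$ gives

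$$\alpha(P)+\frac{|P|}{s_t}\alpha(B)=\tilde O(m^{3/40}).$$

Use this first for $P=B$ and then for general $P$. □

In particular, $u\ge0$. By (2), it remains to show that $u$ displays every column.

### 5.4 Checking the Cuts

Fix a column $j$, and drop the index $j$ from $\sigma,\tau,h,\xi,\gamma,\Gamma$. Define $u'$ like $u$, with the same $\alpha$, but with $W^j$ in place of $W$. Then

$$u_{ik}=u'_{ik}(1+\sigma_i\sigma_kh_{ik}),\qquad 0\le u_{ik},u'_{ik}\le2\Lambda^2/s.$$

We first show that $u'$ behaves like $U$. Put $z_{\min}=\omega/\Lambda^3$.

**Lemma 8.** *Let $z_{\min}\le z\le1$, and let $B,B'$ be equal or adjacent blocks. Let $P\subseteq B$ and $P'\subseteq B'$ be level sets with thresholds at most $z$. Let $X'\subseteq B$ and $Y'\subseteq B'$ be disjoint sets of rows with margins at most $\Lambda^3z$. With $q=|X'\triangle P|+|Y'\triangle P'|$,*

$$|u'(X',Y')-U(X',Y')|\le\frac{q^2}{\Lambda s}+\tilde O(m^{1/5}z^{6/5}).$$

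*Proof.* All four sets lie in the unsigned level sets of $B$ and $B'$ with threshold $\min\{1,\Lambda^3z\}$. Let $L$ be the larger size of these two level sets. Then $L\le2s$, $q\le2L$, and $L=\tilde O(zs)$ by (F2).

On $B\times B'$, the matrix $U$ is a constant of value at most $1/s$. So it suffices to bound $\Phi(X',Y')/s$, where

$$\Phi_{ik}=\xi_{ik}+\mathbf 1[B=B']\,(1+\xi_{ik})(\alpha_i+\alpha_k).$$

Write $\mathbf 1_{X'}=\mathbf 1_P+f$ and $\mathbf 1_{Y'}=\mathbf 1_{P'}+f'$, and expand bilinearly.

- By (b), (c) and Lemma 7, $\Phi(P,P')=\tilde O(Lm^{3/40}+L^{3/2}s^{-1/2})=\tilde O(Lm^{3/40})$.
- By (a), (b) and Lemma 7, each $\Phi(i,P')$ and $\Phi(P,k)$ is $\tilde O(\sqrt L)$. So the two mixed terms are $\tilde O(q\sqrt L)$.
- In $f^T\Phi f'$, the part that contains $\alpha$ is $\tilde O(q^2s^{-1/2})=\tilde O(q\sqrt L)$.
- For the remaining part, let $k$ range over the enclosing level set in $B'$. Cauchy–Schwarz, (a) and (d) give
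$$(f^T\xi f')^2\le q\sum_k\Big(\sum_if_i\xi_{ik}\Big)^2=\tilde O\Big(q^2L+q^3\sqrt{L+\omega L^2}\Big).$$

By Young's inequality, $|\Phi(X',Y')|\le q^2/\Lambda+\tilde O(Lm^{3/40}+\omega L^2)$. After division by $s$, the last term is $\tilde O(zm^{3/40}+z^2m^{3/20})$. Since $z^{-1/5}=\tilde O(m^{3/25})$, this is $\tilde O(m^{1/5}z^{6/5})$. □

*Proof of Theorem 3, Part 1.* Suppose that $u$ violates (1) for column $j$, and choose a violated cut with $Z=X\cup Y$ inclusion-minimal. As $d_i=\bar r_i\ge r_i$, both $X$ and $Y$ are nonempty. By minimality,

$$u(i,Y)>\bar r_i-r_i\ge0\quad(i\in X),\qquad u(k,X)>r_k\ge0\quad(k\in Y).\tag{7}$$

**The cut is nowhere too thin.** Let $c_i=2(1-r_i)$ on $X$ and $c_i=2r_i$ on $Y$. Then $c_i\ge\tau_i$, and $c_i\ge1$ if $i$ is misplaced. By (7) and (F1), every $i\in Z_t$ satisfies

$$c_i\le\Lambda^3\max\{z_{t-1},z_t,z_{t+1}\}.$$

Again by (7), such a row has a partner $k$ on the other side of the cut with $u_{ik}>0$. If $c_i,c_k\le\omega$, the two rows would have opposite signs and $h_{ik}=1$, so $u_{ik}$ would vanish. Hence one of $c_i,c_k$ exceeds $\omega$.

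Put $\hat z_t=\max_{|t'-t|\le2}z_{t'}$. We have shown that $z_t>0$ implies $\hat z_t\ge z_{\min}$. Also, the rows of $Z_{t-1}\cup Z_t\cup Z_{t+1}$ have margins at most $\Lambda^3\hat z_t$. Define

$$\mathcal G=\sum_{t:z_t\ge z_{\min}}z_t^{6/5},\qquad q_t=|X_t\triangle P_t^+|+|Y_t\triangle P_t^-|,\qquad\mathcal Q=\frac1s\sum_tq_t^2 .$$

Then $\mathcal G>0$ and $\sum_{t:z_t>0}\hat z_t^{6/5}\le5\mathcal G$. Note that $q_t=0$ if $z_t=0$.

**The slack of $U$.** By (F2), at most $C(sy+\lambda)$ rows of $B_t$ have margin within $y$ of $z_t$. Since $q_t\le2|D_t|$, this implies

$$\sum_{i\in D_t}|\tau_i-z_t|\ge cq_t^2/s-C\lambda^2/s.$$

For $z_t>0$, both $C\lambda^2/s$ and $\sum_{X_t}(1-\bar r_i)$ are at most $m^{1/5}\hat z_t^{6/5}$. So Lemma 5 yields

$$\sum_{i\in X}(\bar r_i-r_i)+r(Y)-U(X,Y)\ge c\mathcal Q+\frac12\sum_{i\in\mathcal M}(1-\tau_i)-\Big(\frac{25\Gamma s}{\sqrt n}+\tilde O(m^{1/5})\Big)\mathcal G.\tag{8}$$

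**The other columns.** Apply Lemma 8 to $X_t,Y_{t'},P_t^+,P_{t'}^-$ with $z=\hat z_t$, for all $t,t'$ with $z_t>0$ and $|t-t'|\le1$. This gives

$$u'(X,Y)-U(X,Y)\le o(1)\mathcal Q+\tilde O(m^{1/5})\mathcal G.\tag{9}$$

**The column itself.** We have

$$u(X,Y)-u'(X,Y)=\sum_{i\in X,\,k\in Y}\sigma_i\sigma_kh_{ik}u'_{ik}.$$

Every positive term involves a misplaced row. Consider such a row $i\in B_t$. If $\tau_i\le1/2$, its terms sum to $\tilde O(m^{0.27}/s)\le(1-\tau_i)/2$ by (5). If $\tau_i>1/2$, then $h_{ik}\le2\gamma$, and its terms sum to $\tilde O(\gamma\hat z_t)$. There are at most $q_t$ such rows in $B_t$, so together they contribute

$$\tilde O(\gamma\hat z_tq_t)\le\frac{q_t^2}{\Lambda s}+\tilde O(s\gamma^2\hat z_t^2),\qquad\text{where }s\gamma^2=o(1).$$

Of the negative terms, we keep only those between $X'=X_t\cap P_t^+$ and $Y'=Y_t\cap P_t^-$ for $z_t\ge z_{\min}$. By (F2), $|P_t^\pm|\ge s_tz_t/3$. Hence $|X'||Y'|\ge(s_tz_t)^2/18-q_t^2$. Since $U\ge1/(2s_t)$ on the block, Lemma 8 gives

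$$u'(X',Y')\ge\frac{sz_t^2}{36}-\frac{q_t^2}s-\tilde O(m^{1/5}z_t^{6/5}).$$

We have $\gamma z_t^{-4/5}=\tilde O(m^{-1/50})=o(1)$, and therefore $h_{ik}\ge\gamma z_t^{-4/5}$ on $X'\times Y'$. Altogether,

$$u(X,Y)-u'(X,Y)\le\frac12\sum_{i\in\mathcal M}(1-\tau_i)+o(1)\mathcal Q-\Big(\frac{\gamma s}{36}-\tilde O(m^{1/5})\Big)\mathcal G.\tag{10}$$

We combine (8), (9) and (10). Since $\gamma/36\ge27\Gamma/\sqrt n$, $\Gamma\ge1$ and $s/\sqrt n\ge n^{1/4}$, we obtain

$$\sum_{i\in X}(\bar r_i-r_i)+r(Y)-u(X,Y)\ge(c-o(1))\mathcal Q+\big(2n^{1/4}-\tilde O(m^{1/5})\big)\mathcal G.$$

The right-hand side is positive because $n=m^{1-o(1)}$. So the cut is not violated, a contradiction. □

Two questions remain open. We do not know whether the transition in Theorem 3 is sharp, i.e. whether $c$ and $C$ can be brought together. It would also be interesting to find the corresponding exponents when three or more distributed rows are driven at once.
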